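# A Short Proof of the Sideways Theorem for Iterative Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sideways Theorem of Sixta and Rosenthal turns contraction in expected distance into a total variation bound for autoregressive processes whose noise has a bounded, continuous density with finitely many local extrema. In this paper, we give a short, self-contained proof. The distance between a density and its shift by $h$ is at most the probability of the set where the density rises over one step of length $h$ and does not rise over the next. That set has length at most $h$ per mode. The proof needs no hypothesis on the spacing of the extrema, removes the corresponding term from the bound, and gains one factor of the contraction rate. The resulting constant is sharp.

**Contents.** 1 Introduction · 2 Background and notation · 3 One-Shot Coupling · 4 Random-functional autoregressive processes · References · 5 Appendix

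## 1 Introduction

A convergence rate bound tells us how many iterations a Markov chain needs in order to forget where it started. On continuous state spaces, such bounds usually come from drift and minorization conditions [7, 9], which call for a well-chosen drift function and small set.

One-shot coupling [8, 6] is an alternative for chains written as iterated random functions. Two copies share their randomness until they are close, and a single final step converts closeness into a total variation bound. Sixta and Rosenthal [11] give two general theorems on this method. Their One-Shot Coupling Theorem assumes an estimate for the final step and follows by induction. Their main new result, the Sideways Theorem, establishes that estimate for chains with additive noise.

The work in the Sideways Theorem lies in comparing a density $f$ with its shift by $h$. In [11, Section 7.2] this takes four stages:

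1. Invertible functions are treated by Fubini's theorem.
2. Monotone functions with flat ends are treated by approximation.
3. The line is cut at the points where $f$ crosses its shift.
4. Large shifts are handled separately, which brings in a parameter $L$ for the spacing of the extrema.

Classical tools give a shorter route, which also avoids $L$. One shows that $f$ is monotone between its extrema, bounds its variation $V(f)$, and then proves or quotes the translation inequality $\int|f(x+h)-f(x)|\,dx\le |h|V(f)$ (see [5]). One can also cut the region under $f$ into horizontal slices, as in the multishift couplers of [12, 1]. So the inequality in our Lemma 4.2 is not new, and our contribution is its proof. That proof uses no monotone pieces, variation, slices or interchange of integrals. It compares three values of $f$ and applies the extreme value theorem.

The argument starts from Scheffé's identity [10], and its closest relatives concern unimodal laws. For these, the distance to a shift by $h$ is the probability of one interval of length $h$; see [4, Lemma 1] and, for symmetric laws, [2, equation (4.9)]. On the integers, the distance to the unit shift is the largest atom [3, Proposition 7]. The set $B$ in our proof takes the place of that interval when there are several modes. We have not found this argument in the literature.

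In this paper, Section 2 fixes notation and Section 3 records the One-Shot Coupling Theorem for completeness. Section 4 proves a stronger form of the Sideways Theorem from one lemma and gives examples. The lemma is proved in the appendix, Section 5. No result cited above is used in these proofs.

## 2 Background and notation

We write $\mathcal L(X)$ for the law of $X$ and $\lambda$ for Lebesgue measure.

### 2.1 Total variation distance

**Definition 2.1** (Total variation distance). For real random variables $X$ and $X'$,
$$\|\mathcal L(X)-\mathcal L(X')\|=\sup_{S\text{ Borel}}|P(X\in S)-P(X'\in S)|.$$

If $X$ and $X'$ have densities $f$ and $\tilde f$, and $A=\{f>\tilde f\}$, then Scheffé's identity reads
$$\|\mathcal L(X)-\mathcal L(X')\|=P(X\in A)-P(X'\in A).\tag{1}$$
Indeed, $\int_S(f-\tilde f)$ is largest for $S=A$, and replacing $S$ by its complement only changes the sign.

### 2.2 Local extrema

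We count the local extrema of a continuous density $f$, strict or not, in the smallest open interval containing $\{f>0\}$. Thus a half-line on which $f$ vanishes contributes nothing, and an inverse gamma density has one local extremum, as in the examples of [11]. This convention only weakens our hypotheses. A *mode* is a local maximum point $p$ with $f(p)>0$.

### 2.3 Coupling

Let $X_n=g_{\theta_n}(X_{n-1})$, where the $\theta_n$ are mutually independent and independent of the initial values. Two copies use *common random numbers* if they are driven by the same $\theta_n$. This choice changes neither $\mathcal L(X_n)$ nor $\mathcal L(X'_n)$, so we are free to make it when bounding their distance. As in the proofs in [11], contraction conditions refer to this coupling.

## 3 One-Shot Coupling

**Theorem 3.1** (One-Shot Coupling Theorem, [11, Theorem 3.1]). *Let two copies of the chain use common random numbers after time $n_0$, and put $d_n=E|X_n-X'_n|$. Suppose there are $D\in(0,1)$ and $C>0$ such that the following hold for all $n>n_0$.*

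1. ***Contraction condition:*** $d_n\le Dd_{n-1}$.
2. ***Coalescing condition:*** $\|\mathcal L(X_n)-\mathcal L(X'_n)\|\le Cd_{n-1}$.

*Then $\|\mathcal L(X_n)-\mathcal L(X'_n)\|\le CD^{n-n_0-1}d_{n_0}$ for all $n>n_0$.*

*Proof.* Iterating condition 1 gives $d_{n-1}\le D^{n-n_0-1}d_{n_0}$. Substitute this into condition 2. ∎

This is the argument of [11] without the auxiliary chains, and we will not need it below. The index $n=n_0$, which is also listed in [11], has to be left out. For $n_0=0$, distinct point masses are at total variation distance $1$ however close they are. For the same reason, the next theorem concerns $n\ge1$.

## 4 Random-functional autoregressive processes

**Definition 4.1** (Random-functional autoregressive process). This is a real-valued chain of the form
$$X_n=g(\theta_{1,n},X_{n-1})+\theta_{2,n},$$
where $g$ is measurable and the pairs $\theta_n=(\theta_{1,n},\theta_{2,n})$ are independent as in Section 2.3. The two coordinates of a pair may be dependent, and the law of the pair may vary with $n$.

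**Theorem 4.1** (Sideways Theorem, strengthened). *Let $X_n$ and $X'_n$ be two copies of such a process, run with common random numbers. Suppose there are constants $D\in(0,1)$, $K$ and $M$ such that the following hold for all $n\ge1$.*

1. ***Contraction condition:***
$$E|g(\theta_{1,n},X_{n-1})-g(\theta_{1,n},X'_{n-1})|\le D\,E|X_{n-1}-X'_{n-1}|.$$
2. ***Density condition:*** *For every value of $\theta_{1,n}$, the conditional density of $\theta_{2,n}$ is continuous, is bounded by $K$, and has at most $M$ local extrema.*

*Then for all $n\ge1$,*
$$\|\mathcal L(X_n)-\mathcal L(X'_n)\|\le\frac{K(M+1)}2\,D^{n}\,E|X_0-X'_0|.\tag{2}$$

Theorem 4.1 of [11] assumes in addition that the extrema are at most $L$ apart, and gives the bound
$$\left(\frac{K(M+1)}2+\frac{I_{M>1}}L\right)D^{n-1}E|X_0-X'_0|.\tag{3}$$
Since $D<1$ and $L>0$, this follows from (2).

The proof needs one lemma.

**Lemma 4.2** (Shift inequality). *Let $Z$ have a continuous density $f\le K$ with at most $M$ local extrema. Then for all real $a$ and $a'$,*
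$$\|\mathcal L(a+Z)-\mathcal L(a'+Z)\|\le\frac{K(M+1)}2\,|a-a'|.$$

See Section 5.1 for the proof.

*Proof of Theorem 4.1.* Fix $n\ge1$ and condition on $\mathcal G=\sigma(X_{n-1},X'_{n-1},\theta_{1,n})$. This fixes
$$a=g(\theta_{1,n},X_{n-1})\quad\text{and}\quad a'=g(\theta_{1,n},X'_{n-1}),$$
and we have $X_n=a+\theta_{2,n}$ and $X'_n=a'+\theta_{2,n}$. Since $\theta_n$ is independent of $(X_{n-1},X'_{n-1})$, the density of $\theta_{2,n}$ given $\mathcal G$ is the one in condition 2. By Lemma 4.2, for every Borel set $S$,
$$|P(X_n\in S\mid\mathcal G)-P(X'_n\in S\mid\mathcal G)|\le\frac{K(M+1)}2|a-a'|=\frac{K(M+1)}2|X_n-X'_n|.$$
Take expectations, and then the supremum over $S$. Finally, condition 1 says that $E|X_n-X'_n|\le D\,E|X_{n-1}-X'_{n-1}|$, so $E|X_n-X'_n|\le D^nE|X_0-X'_0|$. This gives (2). ∎

The distance between the two copies therefore decays at geometric rate at most $D$ whenever $E|X_0-X'_0|<\infty$. As noted in [11], the hypotheses do not produce a stationary distribution. If there is one, $\pi$, with finite mean, then taking $X_0=x$ and $X'_0\sim\pi$ gives
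$$\|\mathcal L(X_n)-\pi\|\le\frac{K(M+1)}2\,D^n\int|x-y|\,\pi(dy).$$

### 4.1 Random-coefficient autoregressive models

**Corollary 4.3.** *Let $X_n=\theta_{1,n}X_{n-1}+\theta_{2,n}$. If $E|\theta_{1,n}|\le D<1$ for all $n$ and the density condition holds, then (2) holds.*

*Proof.* By independence, $E|\theta_{1,n}(X_{n-1}-X'_{n-1})|=E|\theta_{1,n}|\;E|X_{n-1}-X'_{n-1}|$, which gives the contraction condition. ∎

### 4.2 Autoregressive normal process

**Example 4.1.** Let $X_n=\frac12X_{n-1}+\sqrt{3/4}\,Z_n$ with i.i.d. $Z_n\sim N(0,1)$, and take $X_0=0$ and $X'_0=1$. Here $D=\frac12$, $M=1$ and $K=\sqrt{2/(3\pi)}$, so
$$\|\mathcal L(X_n)-\mathcal L(X'_n)\|\le\sqrt{\frac{2}{3\pi}}\;2^{-n}.$$
This bound first falls below $0.01$ at $n=6$. So does the exact distance, $2\Phi\big(2^{-n-1}/\sqrt{1-4^{-n}}\big)-1$. The bound (3) requires $n=7$.

### 4.3 Sharpness of the constant

**Example 4.2.** Fix $K>0$ and an integer $m\ge1$, and put $w=1/(mK)$. Let $f$ consist of $m$ adjacent symmetric triangles of height $K$ on the intervals $[2jw,(2j+2)w]$, $0\le j<m$. This is a density with $M=2m-1$ local extrema.

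Let $X_n=DX_{n-1}+Z_n$, where the $Z_n$ are i.i.d. with density $f$, and take $X_0=0$ and $X'_0=h/D$. For $n=1$, the right side of (2) is $mKh$. On the other hand, with $S=\bigcup_j[2jw,(2j+1)w]$, as $h\downarrow0$,
$$P(X_1\in S)-P(X'_1\in S)=h\sum_{j=0}^{m-1}\big[f((2j+1)w)-f(2jw)\big]+o(h)=mKh+o(h).$$
So for every odd $M$, the constant $K(M+1)/2$ in (2) cannot be lowered.

## 5 Appendix

### 5.1 Proof of Lemma 4.2

By translation and symmetry, we may take $a=0$ and $a'=h>0$. Put
$$A=\{x:f(x)>f(x-h)\},\qquad B=\{x:x\in A,\ x+h\notin A\}.$$
By (1),
$$\|\mathcal L(Z)-\mathcal L(Z+h)\|=P(Z\in A)-P(Z+h\in A)\le P(Z\in B)\le K\lambda(B).$$
It remains to show that $\lambda(B)\le h(M+1)/2$.

**Every point of $B$ is within $h$ of a mode.** If $x\in B$, then $f(x-h)<f(x)\ge f(x+h)$. So the maximum of $f$ on $[x-h,x+h]$ is positive and is attained at an interior point, which is a mode. Hence the intervals $(p-h,p+h)$, with $p$ a mode, cover $B$.

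**$B$ fills at most half of each interval.** If $x\in B$, then $x+h\notin A$, so $x+h\notin B$. Hence
$$\lambda\big(B\cap(p-h,p+h)\big)=\int_{p-h}^{p}\big(I_B(x)+I_B(x+h)\big)\,dx\le h.$$

**There are at most $(M+1)/2$ intervals.** If $p<q$ are modes, then the minimum of $f$ on $[p,q]$ is attained at an interior point, because both endpoints are local maxima. Hence $m$ modes give at least $2m-1$ local extrema, and $2m-1\le M$. ∎
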